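# Why Can Local SGD Lose to Minibatch SGD? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woodworth et al. (2020) proved a lower bound showing that local SGD can be worse than minibatch SGD on smooth convex objectives. (1) We give a one-page, self-contained proof of their bound, for both general and strongly convex objectives, in which the bias of the algorithm is bounded by summing one geometric series. (2) With one more short lemma, the same argument gives the sharp bound of Glasgow, Yuan and Ma (2022), together with a strongly convex version of it.

## 1 Introduction

Suppose that $M$ machines may communicate $R$ times, and that each can compute $K$ stochastic gradients between communications. Minibatch SGD pools the $MK$ gradients of a round into one step. Local SGD lets each machine take $K$ steps and then averages the results. It takes many more steps, so must it be at least as accurate?

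Woodworth et al. [1, Theorem 3] showed that the answer is no. If the objective is flatter on one side of its minimizer, noise pushes the iterates towards that side, and averaging does not remove this bias. The mechanism is easy to describe, but the proof in [1] and the sharper one in [2] are long, because they control the bias through estimates that depend on where the iterate currently is. Is that bookkeeping needed?

### Our contributions

In Section 3 we give a **short proof of the lower bound of [1]**. We write the gradient of the asymmetric function as a linear term plus a multiple of $|u|$. The mean iterate then obeys an exact linear recursion driven by $\mathbb E|u_t|$. One step of noise $\pm\sigma$ with stepsize $\eta$ makes $\mathbb E|u_t|\ge\eta\sigma$, *wherever the iterate was before*. This is all we need to know about the dynamics. We also prove the statistical term directly, so no outside lower bound is used.

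In Section 4 we obtain the **sharp dependence on $K$** by improving only the estimate of $\mathbb E|u_t|$.

## 2 Preliminaries

The goal is to minimize $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over $\mathbb R^d$. Fix $H,B,\sigma>0$ and $\lambda\ge0$. As in [1], the class $\mathcal F(H,\lambda,B,\sigma^2)$ consists of the pairs $(f,\mathcal D)$ such that:

- $F$ is $H$-smooth and $\lambda$-strongly convex;
- $F$ has a minimizer of norm at most $B$;
- $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

Put $T=KR$ and $N=MKR$. Local SGD with fixed stepsize $\eta\ge0$ starts from $x_0^m=0$ on each machine $m$. With i.i.d. samples $z_t^m\sim\mathcal D$, it computes

$$
y_{t+1}^m=x_t^m-\eta\nabla f(x_t^m;z_t^m),\qquad
x_{t+1}^m=\begin{cases}y_{t+1}^m&K\nmid t+1,\\[2pt] \frac1M\sum_{m'}y_{t+1}^{m'}&K\mid t+1.\end{cases}
$$

As in the lower bounds of [1, 2], the output $\hat x$ is the common iterate at time $T$. We write $\epsilon(\eta)=\mathbb EF(\hat x)-F^*$, where $F^*=\min F$. When $\lambda=0$, a fraction with $\lambda$ in its denominator is $+\infty$.

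The baseline, minibatch SGD, guarantees error $O(HB^2/R+\sigma B/\sqrt N)$ [3].

**Existing proofs of the lower bound.** Woodworth et al. [1, Appendix D] use three coordinates. Two quadratics rule out small and large stepsizes, and a noisy piecewise quadratic creates the bias. We keep this design and their treatment of the two quadratics.

What we replace is their analysis of the bias (Lemmas 8–10). It starts from a one-step identity for the mean that is equivalent to ours, but is written using the positive part $\mathbb E[u_t]_+$. That quantity can vanish, so their estimates depend on the current mean. They bound the second and third iterates in two ranges of the initial mean, chain these bounds according to the parity of $K$, and then induct over rounds. For the statistical term they cite Nemirovsky and Yudin [4].

Glasgow, Yuan and Ma [2, Appendix B] found the sharp rate for $\lambda=0$, using Gaussian noise. They compare SGD on the piecewise quadratic with SGD on two quadratics, extend the resulting bias estimate to starting points near the optimum, and induct over rounds. Tovmasyan et al. [5] recently adapted that analysis to SCAFFOLD with an averaged output, using coordinates with different curvatures and noise-injection times.

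Our proof has no comparison with quadratics and no cases on the location of the mean or the parity of $K$. A single recursion covers both local steps and communication steps.

## 3 Bad News in Brief: Minibatch SGD Can Win

Let $b=B/\sqrt2$ and let $\mu\in[\lambda,H]$ be positive. For $x=(u,v,w)\in\mathbb R^3$, consider the following variant of the instance in [1]:

$$
f(x;z)=g(u)+zu+\frac\mu2(v-b)^2+\frac H2(w-b)^2,\qquad g(u)=\frac H{16}\bigl(2u^2-u|u|\bigr). \tag{1}
$$

Here $z$ has mean zero and variance $\sigma^2$. The derivative

$$
g'(u)=\frac H4u-\frac H8|u|
$$

has slopes $H/8$ and $3H/8$, and $g(u)\ge Hu^2/16$. The minimum $F^*=0$ is attained at $(0,b,b)$, which has norm $B$. Hence (1) lies in $\mathcal F(H,\lambda,B,\sigma^2)$ whenever $\lambda\le H/8$.

**Theorem 1** (Woodworth et al. [1, Theorem 3]). *Let $0\le\lambda\le H/8$, $K\ge2$ and $M,R\ge1$, and define*

$$
\Delta=\min\left\{\frac{(H\sigma^2B^4)^{1/3}}{(KR)^{2/3}},\ \frac{H\sigma^2}{\lambda^2K^2R^2},\ HB^2\right\},\qquad
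S=\min\left\{\frac{\sigma B}{\sqrt{MKR}},\ \frac{\sigma^2}{\lambda MKR},\ HB^2\right\}.
$$

*There is an instance in $\mathcal F(H,\lambda,B,\sigma^2)$, of dimension at most three, on which every stepsize $\eta\ge0$ gives*

$$
\epsilon(\eta)\ge10^{-5}(\Delta+S).
$$

The range of $\lambda$ includes the range $\lambda\le H/16$ of [1]. We have also made explicit two points that the printed statement in [1] omits. The instance may depend on $K,R,M$, as it does in their proof, and the statistical term $S$ is capped at $HB^2$. Appendix C shows that the statement is false without either one.

The proof is in Appendix A. Its main step is the identity

$$
\mathbb Eu_{t+1}=\Bigl(1-\frac{\eta H}4\Bigr)\mathbb Eu_t+\frac{\eta H}8\,\mathbb E|u_t|,
$$

which holds at every step because averaging preserves the mean. Except immediately after a communication, $\mathbb E|u_t|\ge\eta\sigma$. So the mean rises to order at least $\eta\sigma$, which costs order $H\eta^2\sigma^2$ for every $M$. The coordinate $v$ costs order $\mu B^2$ unless $\eta\gtrsim1/(\mu T)$. Balancing these two costs over $\mu$ gives $\Delta$.

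For $S$ we use an oracle that is informative so rarely that, with probability at least $1/2$, the algorithm never moves. Such oracles are a standard tool in lower bounds [6, 7].

**Comparison with minibatch SGD.** For $H=B=\sigma=1$ and $\lambda=0$, we have $\Delta=(KR)^{-2/3}$. This exceeds the minibatch guarantee when $K\ll\sqrt R$ and $M\gg(KR)^{1/3}$.

## 4 More Bad News: The Sharp Dependence on $K$

The estimate $\mathbb E|u_t|\ge\eta\sigma$ uses only the latest sample. Using the latest $k$ samples gains a factor of order $\sqrt k$, provided they lie in one round and $k\lesssim1/(\eta H)$. This gives the following result.

**Theorem 2.** *Under the hypotheses of Theorem 1, define*

$$
\Gamma=\min\left\{\frac{(H\sigma^2B^4)^{1/3}}{K^{1/3}R^{2/3}},\ \frac{H\sigma^2}{\lambda^2KR^2},\ \frac{\sigma B}{\sqrt{KR}},\ \frac{\sigma^2}{\lambda KR},\ HB^2\right\}.
$$

*There is an instance in $\mathcal F(H,\lambda,B,\sigma^2)$ on which $\epsilon(\eta)\ge10^{-8}(\Gamma+S)$ for every $\eta\ge0$. If $\lambda=0$, one may replace $\Gamma+S$ by $\Gamma+S+HB^2/(KR)$.*

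The case $\lambda=0$ is the homogeneous lower bound of Glasgow, Yuan and Ma [2], and we follow them in taking Gaussian noise. Our proof, in Appendix B, reflects the last $k$ samples in the hyperplane orthogonal to $(1,\dots,1)$. Reflection couplings are classical [8]. This one is convenient because it shifts all $k$ samples by the same amount, so their effects on the iterate cannot cancel.

**Comparison with upper bounds.** For $H=B=\sigma=1$, $\lambda=0$ and large $M$, Theorem 2 shows that minibatch SGD wins throughout the range $K\ll R$. For $\lambda>0$, the terms $H\sigma^2/(\lambda^2KR^2)$, $\sigma^2/(\lambda KR)$ and $\sigma^2/(\lambda MKR)$ agree, up to a logarithm, with the noise terms in the upper bound of [1, Theorem 2]. That upper bound uses decaying stepsizes and averages the iterates over time.

## 5 Future work

Like the lower bounds of [1, 2], ours concern a fixed stepsize and the final iterate. The identity for $\mathbb Eu_t$ remains valid for any deterministic stepsize schedule. However, a schedule can mix short and very long steps, so the two quadratic coordinates no longer confine the stepsizes to an interval. It would be interesting to find an equally short proof for arbitrary schedules and arbitrary averages of the iterates.

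## A Proofs from Section 3

Run local SGD on (1). Let $(u_t,v_t,w_t)$ and $z_t$ be the iterate and sample of the first machine. Call a time $t\in\{0,\dots,T-1\}$ *late* if $t\bmod K\ge\lfloor K/2\rfloor$.

**Lemma 1.** *Let $\frac1{2HT}\le\eta\le\frac2H$. If $\mathbb E|u_t|\ge s\ge0$ at all late times, then $\epsilon(\eta)\ge H(s/144)^2$.*

*Proof.* Put $q=1-\eta H/4\in[\frac12,1)$, so that $u-\eta g'(u)=qu+\frac{1-q}2|u|$. The noise is centered and the machines' iterates are identically distributed. So, whether or not the step ends with averaging,

$$
\mathbb Eu_{t+1}=q\,\mathbb Eu_t+\frac{1-q}2\,\mathbb E|u_t|.
$$

Since $u_0=0$, this gives

$$
\mathbb Eu_T=\frac12\sum_{t=0}^{T-1}(1-q)q^{T-1-t}\,\mathbb E|u_t|\ \ge\ \frac s4\,(1-q^T).
$$

For the inequality, note that the weights $(1-q)q^{T-1-t}$ increase with $t$ and sum to $1-q^T$. The late times are the last $\lceil K/2\rceil$ times of each round, so they carry at least half of the weight.

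Finally, $q^T\le e^{-\eta HT/4}\le e^{-1/8}\le\frac89$. Hence $\mathbb Eu_T\ge s/36$, and

$$
\epsilon(\eta)\ge\mathbb Eg(u_T)\ge\frac H{16}(\mathbb Eu_T)^2\ge H(s/144)^2.\qquad\square
$$

**Proof of Theorem 1.**

**The term $\Delta$.** In (1), take $z=\pm\sigma$ with equal probability and $\mu=\max\{\lambda,\Delta/B^2\}\le H$. For either value of the maximum, the definition of $\Delta$ gives

$$
\Delta\le\mu B^2\qquad\text{and}\qquad\Delta\le\frac{H\sigma^2}{\mu^2T^2}.
$$

The noiseless coordinates satisfy $b-v_T=b(1-\eta\mu)^T$ and $b-w_T=b(1-\eta H)^T$. If $\eta\le1/(2\mu T)$, Bernoulli's inequality gives $b-v_T\ge b/2$. If $\eta>2/H$, then $|b-w_T|\ge b$. Therefore

$$
\epsilon(\eta)\ge\frac{\mu B^2}{16}\qquad\text{unless}\qquad\frac1{2\mu T}<\eta\le\frac2H. \tag{2}
$$

Suppose $\eta$ lies in the interval in (2), and let $t$ be late. Since $K\ge2$, we have $K\nmid t$. Thus $u_t=a-\eta z_{t-1}$, where $a=u_{t-1}-\eta g'(u_{t-1})$ is independent of $z_{t-1}$. By the triangle inequality,

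$$
\mathbb E|u_t|=\tfrac12\,\mathbb E\bigl[\,|a-\eta\sigma|+|a+\eta\sigma|\,\bigr]\ge\eta\sigma\ge\frac{\sigma}{2\mu T}.
$$

Lemma 1 applies because $\mu\le H$, and it gives $\epsilon(\eta)\ge H\sigma^2/(288\mu T)^2$. Together with (2), this shows that $\epsilon(\eta)\ge\Delta/288^2$ for every $\eta\ge0$.

**The term $S$.** Let $\nu=\max\{\lambda,S/B^2\}\le H$. The definition of $S$ gives $N\nu S\le\sigma^2$. Put $\theta=\sqrt{S/(2\nu)}\le B$ and, on $\mathbb R$, take

$$
f(x;z)=\frac\nu2(x-z)^2,\qquad z=\begin{cases}2N\theta&\text{with probability }1/(2N),\\0&\text{otherwise.}\end{cases}
$$

Then $F(x)-F^*=\frac\nu2(x-\theta)^2$, and the gradient variance is at most $\nu^2\,\mathbb Ez^2=N\nu S\le\sigma^2$. So this instance lies in $\mathcal F(H,\lambda,B,\sigma^2)$. With probability at least $1/2$, all $N$ samples are zero, in which case $\hat x=0$. Hence $\epsilon(\eta)\ge\nu\theta^2/4=S/8$ for every $\eta$.

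**Conclusion.** Choose the instance with the larger guarantee, a choice that does not depend on $\eta$. Then

$$
\epsilon(\eta)\ge\max\Bigl\{\frac{\Delta}{288^2},\frac S8\Bigr\}\ge\frac{\Delta+S}{288^2+8}\ge10^{-5}(\Delta+S).\qquad\square
$$

## B Proofs from Section 4

**Lemma 2.** *In (1), let $z\sim\mathcal N(0,\sigma^2)$. If $k$ is an integer with $1\le k\le t\bmod K$ and $k\eta H\le2$, then $\mathbb E|u_t|\ge\eta\sigma\sqrt k/6$.*

*Proof.* The $k$ steps from $u_{t-k}$ to $u_t$ involve no averaging. Let $\bar z$ be the mean of their samples $z_{t-k},\dots,z_{t-1}$. Rerun these steps from $u'_{t-k}=u_{t-k}$ with the samples $z_j-2\bar z$. This applies a reflection to an isotropic Gaussian vector independent of $u_{t-k}$, so $u'_t$ has the same law as $u_t$.

The map $u\mapsto u-\eta g'(u)$ has slopes at least $p=1-3\eta H/8>0$. Hence

$$
u'_{j+1}-u_{j+1}=\rho_j(u'_j-u_j)+2\eta\bar z
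$$

for some random $\rho_j\ge p$. When we unroll this recursion, every term has the sign of $\bar z$. Also $p^i\ge1-3i\eta H/8\ge\frac14$ for $i<k$. Therefore

$$
|u'_t-u_t|\ge2\eta|\bar z|\sum_{i=0}^{k-1}p^i\ge\frac{\eta k|\bar z|}2.
$$

Since $\mathbb E|\bar z|=\sigma\sqrt{2/(\pi k)}$, we get $\mathbb E|u_t|\ge\frac12\mathbb E|u'_t-u_t|\ge\eta\sigma\sqrt k/6$. $\square$

**Proof of Theorem 2.** Use (1) with Gaussian noise and $\mu=\max\{\lambda,\Gamma/B^2\}\le H$. The definition of $\Gamma$ gives

$$
\Gamma\le\min\Bigl\{\mu B^2,\ \frac{HK\sigma^2}{\mu^2T^2},\ \frac{\sigma^2}{\mu T}\Bigr\}.
$$

The proof of (2) used only $0<\mu\le H$, so $\epsilon(\eta)\ge\Gamma/16$ outside the interval in (2). Inside it, set

$$
k=\Bigl\lfloor\min\Bigl\{\frac K2,\frac2{\eta H}\Bigr\}\Bigr\rfloor\ge\min\Bigl\{\frac K4,\frac1{\eta H}\Bigr\},
$$

where we used $\lfloor y\rfloor\ge y/2$ for $y\ge1$. By Lemma 2, $\mathbb E|u_t|\ge s:=\eta\sigma\sqrt k/6$ at all late times. As $\eta>1/(2\mu T)$,

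$$
36Hs^2\ge\min\Bigl\{\frac{HK\eta^2\sigma^2}4,\ \eta\sigma^2\Bigr\}\ge\frac\Gamma{16}.
$$

Lemma 1 gives $\epsilon(\eta)\ge\Gamma/3456^2$, and so this bound holds for every $\eta\ge0$.

The one-dimensional instance of Appendix A gives $S/8$. If $\lambda=0$, we may also use (1) with $\mu=H/(4T)$. The interval in (2) is then empty, so $\epsilon(\eta)\ge HB^2/(64T)$ for every $\eta$. Choosing the instance with the largest guarantee proves the theorem, since $3456^2+8+64<10^8$. $\square$

## C Comparison with the Printed Statement of the Lower Bound

This appendix justifies the two remarks after Theorem 1. It is not used in the proofs above.

**The cap on $S$ is necessary.** On every instance, $\epsilon(0)=F(0)-F^*\le HB^2/2$. Without the cap, $S$ would tend to infinity with $\sigma$.

**The instance must depend on the budget.** Fix an instance in $\mathcal F(H,0,B,\sigma^2)$ on $\mathbb R^d$. With $M=R=1$ and $K=t$, the output is the $t$th iterate $x_t$ of ordinary SGD. If this one instance worked for all budgets, there would be $c>0$ such that $\mathbb EF(x_t)-F^*\ge c/\sqrt t$ for all large $t$ and all $\eta$.

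Fix $\delta>0$ and take $\eta=\delta/\sqrt n$, with $n$ large enough that $\eta\le1/(2H)$. Let $y_n$ be the $n$th iterate of exact gradient descent from $0$ with this stepsize. The standard bounds give $\|y_n\|\le2B$ and $F(y_n)-F^*\le B^2/(\eta n)\to0$. By compactness, the minimizer $x_n^*$ nearest to $y_n$ satisfies $\|y_n-x_n^*\|\to0$. Exact gradient steps are nonexpansive and the noise is centered, so $\mathbb E\|x_n-y_n\|^2\le n\eta^2\sigma^2=\delta^2\sigma^2$.

Now sum the usual SGD inequality

$$
\eta\,\mathbb E[F(x_t)-F^*]\le\mathbb E\|x_t-x_n^*\|^2-\mathbb E\|x_{t+1}-x_n^*\|^2+\eta^2\sigma^2
$$

over $n\le t<2n$. This gives $c\delta/\sqrt2\le3\delta^2\sigma^2+o(1)$ as $n\to\infty$, which is false for small $\delta$.
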